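# Sisyphus: Constraints Consensus Can Need $n^{\delta-O(1)}$ Rounds on Average over Networks of Constant Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints consensus is the basic decentralized cutting-plane method: each agent solves a small program, deletes the inactive constraints, and sends the rest to its neighbors. Notarstefano and Bullo bounded its running time by $n^{\delta+1}$ for $n$ agents and combinatorial dimension $\delta$. They conjectured that the average time is linear in the network diameter. This paper disproves the conjecture and determines the correct exponent up to an additive constant. With i.i.d. constraints on a tree of diameter four, the expected time can be $n^{\delta-6-o(1)}$. For linear programs in $d$ variables with $O(d\log n)$-bit integer data, it can be $n^{\lfloor (d-3)/4\rfloor-o(1)}$. The conjecture already fails for one fixed distribution of half-planes.

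**Index Terms:** constraints consensus, cutting planes, bilevel optimization, decentralized optimization, lower bounds.

## I. Introduction

Many networked decision problems have few variables and many constraints, each known to a single device. Decentralized cutting-plane methods suit such problems. They need no server and no step size, and their message length does not grow with the network.

The prototype is the constraints consensus algorithm of Notarstefano and Bullo [2]. It terminates on every strongly connected network, but the only general time bound in [2] is $n^{\delta+1}$. Its authors considered this bound loose. Their Conjecture IV.7 asserts that, over time-independent strongly connected digraphs and distributed abstract programs, the average time is $O(D)$, where $D$ is the diameter. Their introduction also states the weaker conjecture that the time is linear in $n$.

Cuts are also deleted in Argus, the bilevel learning method of Liu et al. [1]. Argus turns a lower-level problem into constraints on the upper level, represents them by a small polytope of cuts, and deletes inactive cuts. The upper level therefore sees only a local piece of the lower-level problem. A similar effect appears in our hard instances, which we call Sisyphus. Two lower-level problems with few constraints and very many pieces are coupled through one variable. Each exchange advances one of them by a single piece, so the same cuts are deleted and fetched again many times.

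**Contribution.**

- We prove an average-case lower bound of $n^{\delta-6-o(1)}$ rounds at constant diameter, where the upper bound is $O(n^\delta)$. Both forms of the conjecture are false.
- We prove an $n^{\Omega(d)}$ bound for linear programs with short integer data. It reaches $2^{\Omega(n/\log n)}$ when $d$ grows.
- We refute the diameter bound in the plane with a distribution that does not depend on $n$. The bound thus holds in general only for $\delta\le1$.

Section II reviews related work, and Section III gives the model. Section IV presents the constructions, and Section V states the results. Section VI works through an example. Sections VII and VIII conclude, and the Appendix contains the proofs.

**Table I. Bounds on the rounds of constraints consensus in fixed dimension.**

| Work | Programs | Setting | Bound |
|---|---|---|---|
| [2] | Abstract | Worst case | At most $n^{\delta+1}$ |
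| [2], conjectured | Abstract | Average | $O(D)$ |
| Theorem 1 | Abstract | Average, $D\le4$ | $\Omega((n/\log n)^{\delta-6})$ |
| Theorem 2 | Linear | Average, $D\le4$ | $\Omega((n/\log n)^{\lfloor(d-3)/4\rfloor})$ |
| Theorem 3 | Planar linear | Fixed distribution, $D=4$ | $\Omega(n^{1/3}/\log^2n)$ for infinitely many $n$ |

## II. Related Work

### A. Decentralized Cutting Planes

Constraints consensus has been extended to convex programs [3], random convex programs [4], robust programs [5] and mixed-integer programs [6]. These works prove convergence, and [2], [4] report numerical evidence of time linear in the diameter. We know of no earlier average-case lower bound for constraints consensus beyond the trivial $\Omega(D)$. Our bilevel viewpoint and our architecture of relays serving ground devices resemble the setting of [1]. We use none of its theorems.

### B. Abstract Optimization

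Abstract, or LP-type, programs generalize linear programs [7]. Clarkson's algorithms [8] exploit the fact that the violators of any nonoptimal basis meet every optimal basis. They gain speed by retaining or reweighting those violators. Sampling and reweighting also give fast algorithms in the gossip model [9] and the coordinator model [10]. Constraints consensus does neither, and our instances exploit this.

### C. Long Polyhedral Paths

Murty [11] showed that a parametric linear program can have exponentially many pieces. Amenta and Ziegler [12] obtained the fixed-dimension analogue for shadows of polytopes, and Jeroslow [13] defeated the greatest-improvement pivot rule. Our lower-level problem is a base-$q$ version of the folding technique of [11] and of Ben-Tal and Nemirovski [14].

Our abstract instance uses long induced paths, or snakes [15]. It also uses the representation of an LP-type value as the first feasible point in a list [16]. The new task is to make progress slow when *all* violated constraints are offered at once and their locations are random.

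## III. System Model

### A. Network Model

There are $n$ agents on a fixed strongly connected digraph of diameter $D$. Our lower bounds use undirected graphs.

A *two-tier network* has $k$ relays joined by an arbitrary connected undirected backbone. Each relay serves a *cell* of $L$ devices, which are adjacent only to that relay. Thus $n=k(L+1)$. A complete backbone gives $D=3$, and a star backbone gives a tree with $D=4$.

### B. Optimization Model

An *abstract program* is a finite set $H$ of constraints with a map $\phi$ from subsets of $H$ to a totally ordered set. Write

$$V(G)=\{h\in H:\phi(G\cup\{h\})>\phi(G)\}$$

for the *violators* of $G$. For $F\subseteq G$, we require:

- **Monotonicity:** $\phi(F)\le\phi(G)$.
- **Locality:** if $\phi(F)=\phi(G)$, then $V(F)=V(G)$.

A *basis* of $G$ is a minimal subset, possibly empty, with value $\phi(G)$. The *combinatorial dimension* $\delta$ is the largest size of a basis.

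In our linear programs, all agents know the objective and a polyhedron $\mathcal X$ on which its sublevel sets are bounded. The value $\phi(G)$ is the optimal objective over $\mathcal X$ subject to $G$, followed by the lexicographically least minimizer. A feasible program of this kind in $d$ variables is an abstract program with $\delta\le d$ [2], [7].

### C. Problem Formulation

Agent $i$ owns one constraint $h_i$, and copies of a constraint are identified. Constraints consensus starts from $S_i^0=\{h_i\}$ and sets

$$S_i^{t+1}=\text{a basis of the pool}\quad \{h_i\}\cup S_i^t\cup\bigcup_{j\to i}S_j^t. \tag{1}$$

The completion time $T$ is the first round in which every state has value $\phi(\{h_1,\dots,h_n\})$. Our bounds hold for every choice of bases in (1).

The conjecture does not name a distribution. We read it as the assertion that $\mathbb E[T]\le C(\delta)D$ when the $h_i$ are i.i.d. Two other readings are also refuted:

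- One may average over uniformly random placements of a fixed multiset of constraints. Conditioning an i.i.d. sample on its multiset transfers our bounds to this model.
- One may let the constant depend on the distribution. Theorem 3 excludes this.

## IV. Proposed Construction: Sisyphus

### A. Staircases

Let $H$ consist of two *switches* $a,b$, a *dummy* $o$, and $m$ *working* constraints.

*Definition 1 (Staircase).* Sets $B_0,\dots,B_J\subseteq H$, with $V_j=V(B_j)$ and $B_{-1}=B_0$, form a staircase of length $J$ if the following hold.

- **(S0)** Each $B_j$ contains $a$ and $b$, and $o\notin B_j\cup V_j$. Every basis of a set $G$ contains the switches in $G$. If $G$ lacks a switch, its unique basis is $G\cap B_0$.
- **(S1)** If $B_j\subseteq G$ and $G\cap V_j=\emptyset$, the unique basis of $G$ is $B_j$.
- **(S2)** For $j\ge1$, $B_j\subseteq B_{j-1}\cup V_{j-1}$ and $\phi(B_j)>\phi(B_{j-1})$.
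- **(S3)** For $j\ge1$, $V_j$ is disjoint from $B_{j-2}\cup B_{j-1}\cup V_{j-1}$.

Adding all violators to $B_{j-1}$ therefore advances only to $B_j$. The switches keep the instance dormant during the first round, when a relay sees every constraint in its cell.

### B. Lower-Level Problem

Fix integers $q\ge2$ and $r\ge1$, and put $N=q^r$. The lower-level problem has an input $\xi$ and variables $y=(u_\ell,v_\ell)_{\ell=1}^r$. Define the linear expressions

$$\xi_r=\xi,\qquad \xi_{\ell-1}=\xi_\ell-2u_\ell+2v_\ell .$$

For $1\le\ell\le r$ and $0\le \nu<q$, its constraints are

$$u_\ell\ge\sum_{\substack{1\le i\le \nu\\ i\text{ odd}}}(\xi_\ell-iq^{\ell-1}),\qquad
v_\ell\ge\sum_{\substack{1\le i\le \nu\\ i\text{ even}}}(\xi_\ell-iq^{\ell-1}). \tag{2}$$

There are $r(q+1)$ distinct constraints. The cost is

$$f(y)=\sum_{\ell=1}^r\big((2q^{\ell-1}-1)u_\ell+v_\ell\big).$$

### C. Single-Level Polyhedral Program

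Take two copies of (2). The first has input $x$ and variables $y$. The second has input $2N-x$ and variables $y'$. For $z=(x,y,y')$, put

$$c(z)=2f(y)+2f(y')-x .$$

Let $z_0$ have $x=2N+1$ and all other coordinates $-1$. Add variables $s_1,s_2$, and minimize $c(z)+s_1+s_2$ over

$$\mathcal X=\{(z,s):\ s\ge0,\ \ \|z-z_0\|_\infty\le4qN\,(c(z)-c(z_0))\}. \tag{3}$$

The switches are $s_1\ge1$ and $s_2\ge1$, and the dummy is $s_1\ge-1$. Each lower-level constraint "$\text{slack}\ge0$" becomes the working constraint

$$\text{slack}+4qN(2-s_1-s_2)\ge0. \tag{4}$$

The program has $4r+3$ variables and $2r(q+1)\le4rq$ working constraints.

### D. Abstract Program

The linear program spends four dimensions for each factor of $q$ in the staircase length. The next construction spends one.

Take a Hamiltonian path of the grid $\{0,\dots,q-1\}^r$. Double its coordinates and insert the midpoints of its edges. The result is an induced path $\Gamma$ in $\mathbb Z^r$ with $2q^r-1$ vertices.

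Consider the points $w=(w_0,\dots,w_r)\in\mathbb Z^{r+1}$ with $(w_1,\dots,w_r)\in\Gamma$ and coordinate sum $0$ or $1$. Call them *lower* and *upper*, respectively. The two points over each $\gamma\in\Gamma$ are adjacent in the lattice. So are the lower point over $\gamma$ and the upper point over $\gamma+\mathbf e_i$. These points therefore induce a connected graph.

Let $w^{-1},w^0,\dots,w^J$ be a shortest path in this graph between points over the two ends of $\Gamma$. It is induced, and it alternates between lower and upper points. Its projection traverses $\Gamma$, so $J\ge2q^r-3$.

The working constraints are the pairs $(i,x)$ such that coordinate $i$ takes the value $x$ somewhere on the path. There are at most $r(2q-1)+r(2q-2)+2\le4rq$ of them. For $0\le j\le J$, define the following sets of working constraints:

$$C_j=\{(i,w_i^j):0\le i\le r\},\qquad
U_j=\begin{cases}\{(i,x):x>w_i^{j-1}\},&w^{j-1}\text{ upper},\\ \{(i,x):x<w_i^{j-1}\},&w^{j-1}\text{ lower}.\end{cases}$$

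Put $C_{J+1}=U_{J+1}=\emptyset$. For a set $G$, let $\sigma$ count its switches, let $\kappa$ count the coordinates occurring in it, and let $j(G)=\min\{j:G\cap U_j=\emptyset\}$. With the lexicographic order, define

$$\phi(G)=\begin{cases}(\sigma,\,|G\cap C_0|,\,0,\,0),&\sigma<2,\\ (2,\,\kappa,\,0,\,0),&\sigma=2,\ \kappa\le r,\\ (2,\,r+1,\,j(G),\,|G\cap C_{j(G)}|),&\sigma=2,\ \kappa=r+1.\end{cases} \tag{5}$$

## V. Convergence Analysis

*Assumption 1.* The network is two-tier with $k\ge216$ relays. The integer $r\ge1$ satisfies

$$q:=\left\lfloor\frac{L}{8rk^2\ln n}\right\rfloor\ge2 .$$

**Theorem 1 (Abstract Programs).** Under Assumption 1, there are an abstract program of dimension at most $r+6$ and a distribution on its constraints such that, for i.i.d. constraints,

$$\Pr[T\ge q^r]\ge1-3k^{-1/3}\ge\tfrac12 .$$

**Theorem 2 (Linear Programs).** Under Assumption 1, the same conclusion holds for a feasible linear program with $4r+3$ variables and integer data of $O(r\log q)$ bits each.

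**Theorem 3 (A Fixed Planar Distribution).** There are one distribution on half-planes and a sequence of trees of diameter four, with $n\to\infty$, on which $T=\Omega(n^{1/3}/\log^2n)$ with probability tending to one.

For comparison, we record the counting bound of [2] with the diameter made explicit.

**Proposition 1 (Upper Bound).** For every network and placement, $T\le(D+1)\sum_{i=0}^{\delta}\binom ni$. If $\delta\le1$, then $T\le D$.

*Discussion.* Fix $k=216$ and $\delta\ge7$. By Theorem 1 and Proposition 1, the largest expected time on trees of diameter four lies between $\Omega((n/\log n)^{\delta-6})$ and $O(n^\delta)$.

The lower bounds are superlinear in $n$ for $\delta\ge8$ and for $d\ge11$. Taking $r=\Theta(n/\log n)$ in Theorem 2 gives $2^{\Omega(n/\log n)}$ rounds. In fixed dimension, taking $k=\Theta(\log n)$ makes the probability tend to one at a polylogarithmic cost.

## VI. Worked Example

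Take $q=r=2$, so $N=4$. With $\xi_1=\xi-2u_2+2v_2$, the lower-level constraints are

$$u_1,v_1,u_2,v_2\ge0,\qquad u_2\ge\xi-2,\qquad u_1\ge\xi_1-1.$$

A relay visits the following points, one every two rounds.

| Step $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $x$ | 1 | 7 | 2 | 6 | 3 | 5 |
| $c$ | −1 | 5 | 10 | 14 | 17 | 19 |

At each step, all violated cuts belong to a single copy. The cut $u_1\ge0$ of the first copy is deleted at step 2 and must be fetched again for step 5.

## VII. Conclusion

The average time of constraints consensus is not bounded by any function of the diameter and the dimension. For abstract programs, the elementary bound obtained by counting bases has the correct exponent up to an additive constant. For linear programs, the exponent is $\Theta(d)$.

## VIII. Future Directions

Our distributions are constructed for the purpose, and our relays have large degree. The results do not decide the particular random models simulated in [2], or the case of bounded-degree networks. For linear programs, the leading constant of the exponent remains between $1/4$ and $1$. It is also natural to ask how much delayed deletion of cuts, as used in [1], can help.

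## Appendix

### A. Proof of Theorem 1

Call a placement *good* if:

- every relay owns $o$;
- every cell contains every working constraint;
- both switches occur, but no cell contains both.

**Lemma 1 (Network Dynamics).** If a program has a staircase of length $J\ge1$, then $T\ge2J+2$ for every good placement on a two-tier network.

*Proof.* By (S0), an agent never loses a switch. Let $t_v$ be the first round in which relay $v$ holds both. Then $2\le t_v<\infty$, and $|t_v-t_{v'}|\le1$ for adjacent relays.

In round 1 the relay sees all working constraints. By (S0), for $1\le t<t_v$ its state lies between $B_0\setminus\{a,b\}$ and $B_0$. Any switch seen by one of its devices up to round $t_v$ belongs to $S_v^{t_v-1}$. Hence the devices hold subsets of $B_0$ for $1\le t\le t_v$.

For a device owning $h$, call its state $S$ a *$j$-response* if

$$S=B_j\ \text{ when }h\notin V_j,\qquad h\in S\subseteq B_{j-1}\cup B_j\cup\{h\}\ \text{ when }h\in V_j .$$

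Write $\tau=t-t_v$ and $t_*=\min_vt_v$. We prove two claims by induction on $t\le t_*+2J$:

- For $\tau\ge0$, relay $v$ holds $B_{\lfloor\tau/2\rfloor}$.
- For $\tau\in\{2j+1,2j+2\}$ with $j\ge0$, its devices hold $j$-responses.

*Relay, $\tau=0$.* The pool is $B_0\cup\{o\}$, so (S1) gives $B_0$.

*Relay, $\tau=2j+1$.* The pool contains $B_j$ and $o$. Neighboring relays contribute subsets of $B_{j-1}\cup B_j$. Devices contribute $(j-1)$-responses, or subsets of $B_0$ if $j=0$. By (S3) the pool avoids $V_j$, so the state stays $B_j$.

*Relay, $\tau=2j+2$.* Neighboring relays contribute $B_j$ or $B_{j+1}$. The devices contribute $j$-responses, whose union contains $V_j$. By (S2), the pool $P$ satisfies

$$B_{j+1}\subseteq B_j\cup V_j\subseteq P\subseteq B_{j-1}\cup B_j\cup V_j\cup\{o\}.$$

By (S3) and (S1), its basis is $B_{j+1}$.

*Device, $\tau\in\{2j+1,2j+2\}$.* The pool consists of $B_j$, the old state, and $h$. If $h\notin V_j$, the pool avoids $V_j$ by (S3), so its basis is $B_j$.

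If $h\in V_j$ and $j\ge1$, then $h\notin V_{j-1}$, so the device's $(j-1)$-response was exactly $B_{j-1}$. Thus, also for $j=0$, the pool lies in $B_{j-1}\cup B_j\cup\{h\}$. Its value exceeds $\phi(B_j)=\phi(B_{j-1}\cup B_j)$, so every basis contains $h$. This completes the induction.

In round $t_*+2J-1$, some relay still holds the nonoptimal set $B_{J-1}$. Values never decrease, so $T\ge t_*+2J\ge2J+2$. ∎

**Lemma 2 (Random Placement).** Let $k\ge216$ and $1\le m\le L/(2k^2\ln n)$. Give each working constraint probability $1/(k^2m)$, each switch probability $k^{-2/3}/L$, and the dummy the rest. An i.i.d. placement is good with probability at least $1-3k^{-1/3}$.

*Proof.* Note that $L\ge2k^2$. Union bounds give the following failure probabilities.

- Some relay does not own $o$: at most $1/k+2k^{1/3}/L\le2/k$.
- Some cell misses a working constraint: at most $km\,e^{-L/(k^2m)}\le km/n^2\le1/k$.
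- Some switch occurs at no device: at most $2e^{-k^{1/3}}\le k^{-1/3}$.
- Some cell contains both switches: at most $kL^2(k^{-2/3}/L)^2=k^{-1/3}$.

The sum is at most $3k^{-1/3}$. ∎

**Lemma 3 (Abstract Staircase).** Equation (5) defines an abstract program of dimension at most $r+6$. The sets $B_j=C_j\cup\{a,b\}$, $0\le j\le J$, form a staircase.

*Proof.* *Axioms.* Monotonicity is immediate. In the three cases of (5), $V(G)$ equals, respectively,

- $B_0\setminus G$;
- the working constraints whose coordinate does not occur in $G$;
- $U_{j(G)}\cup(C_{j(G)}\setminus G)$.

Each set is unchanged on passing to a subset of equal value. This proves locality.

*Dimension.* In the first two cases a basis has at most $r+2$ elements. In the third, let $\alpha_i$ and $\beta_i$ be the least and greatest $x$ with $(i,x)\in G$. Write $\Sigma$ for the coordinate sum.

The index $j(G)$ is determined by which lower points are $\le\alpha$ and which upper points are $\ge\beta$. There are none of the former if $\Sigma\alpha\le-1$, and none of the latter if $\Sigma\beta\ge2$. We find at most $r+4$ working constraints of $G$ that, with the switches, have value $\phi(G)$.

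*Case $\Sigma\alpha\ge0$.* Keep all $r+1$ pairs $(i,\alpha_i)$. Also keep two pairs $(i,\beta_i)$ with $\beta_i>\alpha_i$, or all such pairs if there are fewer than two. The vector of minima is unchanged. The vector of maxima is either unchanged or has sum at least 2. Hence $j=j(G)$ is preserved.

It remains to keep $G\cap C_j$, where we may assume $j\le J$. The points $w^j$ and $w^{j-1}$ agree in all coordinates but one. If $w^{j-1}$ is lower, then $\alpha\ge w^{j-1}$, so all but at most one element of $G\cap C_j$ are minima. If it is upper, then $\beta\le w^{j-1}$, so all but at most one are maxima. In that case $\Sigma\beta\le1$, and every maximum was kept. One more constraint therefore suffices.

*Case $\Sigma\beta\le1$.* This is symmetric.

*Case $\Sigma\alpha\le-1$ and $\Sigma\beta\ge2$.* Here $j(G)=J+1$. Change $\alpha$ into $\beta$ one differing coordinate at a time. Keep the $r+1$ pairs of the last vector with sum at most $-1$. At most three further changes bring the sum to at least 2; keep those pairs too. The resulting set also has index $J+1$.

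Adding the two switches gives $\delta\le r+6$.

*Staircase.* For $0\le i\le J$, we have $C_j\cap U_i=\emptyset$ exactly when $w^j$ equals or is adjacent to $w^{i-1}$. Since the path is induced, $j(B_j)=j$. Thus $V_j=U_j$ and the values increase strictly. Properties (S0) and (S1) now follow from (5).

For $j\ge1$, suppose $w^{j-1}$ is lower; the other case is symmetric. Then $w^{j-2}=w^{j-1}+\mathbf e_l$ and $w^j=w^{j-1}+\mathbf e_i$ with $i\ne l$. The new element $(i,w_i^{j-1}+1)$ of $B_j$ lies in $U_{j-1}$, which gives (S2).

Every pair in $U_j$ lies strictly below the corresponding coordinate of $w^{j-1}$. No pair in $B_{j-2}\cup B_{j-1}\cup U_{j-1}$ does. This gives (S3). ∎

*Proof of Theorem 1.* Assumption 1 gives $m\le4rq\le L/(2k^2\ln n)$. By Lemmas 1–3, with the stated probability $T\ge2J+2\ge4q^r-4\ge q^r$. ∎

### B. Proof of Theorem 2

Put $\lambda_p(\xi)=\sum_{i=1}^p(\xi-i)$.

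**Lemma 4 (Lower-Level Pieces).** There are sets $\Pi_0,\dots,\Pi_{N-1}$, each containing one constraint of (2) per variable, with the following properties. Here $y_p(\xi)$ is the unique point, affine in $\xi$, at which all of $\Pi_p$ is tight.

(a) The function $f(y)-\lambda_p(\xi)$ is a combination of the slacks of $\Pi_p$ with positive coefficients.

(b) For $1\le p<N$, $\Pi_p$ arises from $\Pi_{p-1}$ by replacing one constraint $g_p$ with another, $e_p$. At input $p$, the point $y_{p-1}(p)=y_p(p)$ satisfies (2), and exactly $\Pi_{p-1}\cup\Pi_p$ is tight.

(c) For $\xi>N$, exactly $\Pi_p$ is tight at $y_p(\xi)$. There $g_p$ is satisfied and $e_{p+1}$ is violated, whenever these are defined.

*Proof.* For $\xi\in[0,N]$, set each variable to its largest right-hand side in (2), from level $r$ downward. With $K=q^{\ell-1}$, this gives

$$u_\ell=\sum_{i\text{ odd}}(\xi_\ell-iK)_+,\qquad v_\ell=\sum_{i\text{ even}}(\xi_\ell-iK)_+,$$

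where $1\le i<q$. Hence $\xi_{\ell-1}=\operatorname{dist}(\xi_\ell,2K\mathbb Z)$, and by induction

$$\xi_\ell=\operatorname{dist}(\xi,2q^\ell\mathbb Z). \tag{6}$$

Two constraints for the same variable at level $\ell$ are tight exactly when $\xi_\ell\in\{K,2K,\dots,(q-1)K\}$. By (6), this means that $\xi$ is divisible by $q^{\ell-1}$ but not by $q^\ell$. So the tight set is constant on $(p,p+1)$; call it $\Pi_p$.

At an integer $1\le p<N$, exactly one variable has two tight constraints. Its input $\xi_\ell$ crosses the breakpoint with slope $\pm1$, so its tight constraint changes. This proves (b). It also shows that along $y_p(\xi)$ the slack of $g_p$ is $\xi-p$, and that of $e_{p+1}$ is $p+1-\xi$.

Along $y_p(\xi)$, the slack of any level-$\ell$ constraint outside $\Pi_p$ is $\pm\sum_{i\in I}(\xi_\ell-iK)$ for a nonempty $I\subseteq\{1,\dots,q-1\}$. It can vanish only if $0<\xi_\ell<q^\ell$. By (6), the affine function $\xi_\ell$ along this line has slope $\pm1$ and maps a subinterval of $[0,N]$ onto $[0,q^\ell]$. So the slack is nonzero for $\xi>N$, which proves (c).

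For (a), fix a reference input in $(p,p+1)$, and let $\rho_\ell$ be the integer part of (6) at that input. Let $f_\ell$ be the cost of levels $1,\dots,\ell$. We claim that $f_\ell$ equals $\rho_\ell\xi_\ell$, plus a constant, plus a positive combination of the slacks of $\Pi_p$ at those levels. This is clear for $\ell=0$.

In the inductive step, put $\rho=\rho_{\ell-1}\in[0,K-1]$. Then

$$\rho\,\xi_{\ell-1}+(2K-1)u_\ell+v_\ell=\rho\,\xi_\ell+(2K-1-2\rho)u_\ell+(1+2\rho)v_\ell .$$

The coefficients of $u_\ell$ and $v_\ell$ are positive. Write each of these variables as its slack plus its right-hand side in (2), with $\nu=\lfloor\rho_\ell/K\rfloor$. The coefficient of $\xi_\ell$ becomes $\nu K+\rho$ for even $\nu$, and $\nu K+K-1-\rho$ for odd $\nu$. By (6), it equals $\rho_\ell$ in both cases.

Thus the slope at level $r$ is $p$. The cost of the solution constructed above is continuous in $\xi$ and vanishes at $0$. On $[p,p+1]$ it therefore equals $\lambda_p$, which fixes the constant. ∎

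**Lemma 5 (Linear Staircase).** The program of Section IV-C is feasible and has a staircase of length $2N-2$.

*Proof.* *Switches.* Lowering $s_i$ improves the objective and relaxes (4). At an optimum, therefore, $s_i=1$ if its switch is present and $s_i=0$ otherwise.

At $z_0$, each lower-level constraint is violated by less than $4qN$. If a switch is absent, $z_0$ satisfies (4), and it is the unique minimizer of $c$ allowed by (3). Hence (S0) holds with $B_0=\{a,b\}$ and the sets below. From now on both switches are present, and we omit them from the notation.

*Bases.* Primes refer to the second copy. For $1\le p<N$, put

$$B_{2p-1}=\Pi_{p-1}\cup\Pi_p\cup\Pi'_{p-1},\qquad z_{2p-1}=\big(p,\ y_p(p),\ y_{p-1}(2N-p)\big),$$

$$B_{2p}=\Pi_p\cup\Pi'_{p-1}\cup\P'_p,\qquad z_{2p}=\big(2N-p,\ y_p(2N-p),\ y_p(p)\big).$$

Here $B_{2p}$ consists of $\Pi_p$, $\Pi'_{p-1}$ and $\Pi'_p$. By Lemma 4(b,c), exactly $B_j$ is tight at $z_j$. These $4r+1$ equations determine $z_j$, so they are linearly independent.

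The two expressions

$$\lambda_{p-1}(x)+\lambda_p(x)+2\lambda_{p-1}(2N-x)-x,$$

$$2\lambda_p(x)+\lambda_{p-1}(2N-x)+\lambda_p(2N-x)-x$$

have slope zero in $x$. By Lemma 4(a), $c(z)-c(z_j)$ is therefore a positive combination of the slacks of $B_j$. So $z_j$ is the unique minimizer of $c$ subject to $B_j$.

*Violators.* Let $W_j$ be the set of constraints violated at $z_j$. Lemma 4(b,c) gives the following, with undefined terms omitted.

- $W_{2p-1}$ lies in the second copy, contains $e'_p$, and avoids $\Pi'_{p-2}\cup\Pi'_{p-1}$.
- $W_{2p}$ lies in the first copy, contains $e_{p+1}$, and avoids $\Pi_{p-1}\cup\Pi_p$.

At $z_0$, every $\xi_\ell$ equals $2N+1$ in the first copy and $-1$ in the second. So $W_0$ consists of the entire first copy together with $\Pi'_0=\{u'_\ell\ge0,\ v'_\ell\ge0\}_{\ell=1}^r$.

These descriptions give (S3) and the inclusion in (S2), with $W_j$ in place of $V_j$. In particular, for $j\ge1$ the point $z_{j+1}\ne z_j$ satisfies $B_j$, so $c(z_{j+1})>c(z_j)$. Also $c(z_1)=-1\ge c(z_0)+1$.

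*The common polyhedron.* For $\xi\in[0,2N]$, equation (6) shows that $|\xi_\ell|\le2N$ along each line $y_p(\xi)$. Its coordinates are therefore at most $3qN$ in absolute value. Hence $\|z_j-z_0\|_\infty<4qN$, and $z_j$ satisfies (3) strictly for $j\ge1$. It follows that $V_j=W_j$.

The point $(N,y_{N-1}(N),y_{N-1}(N))$ satisfies all working constraints and obeys the same coordinate bound. Its cost is $2N^2-3N>0$, so it also satisfies (3). The program is feasible.

*Uniqueness.* Let $G\supseteq B_j$ avoid $V_j$, so that its optimum is $z_j$. For $j=0$, the switches are its only basis. For $j\ge1$, suppose a subset of $G$ omits some $h\in B_j$. Move slightly from $z_j$, keeping the rest of $B_j$ tight and making the slack of $h$ negative. The new point is feasible for that subset and has smaller cost. Hence every basis of $G$ contains $B_j$, which proves (S1). ∎

*Proof of Theorem 2.* By Lemmas 1, 2 and 5, with the stated probability $T\ge4N-2\ge q^r$. All data in (2)–(4) are integers of magnitude $(qN)^{O(1)}$. ∎

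### C. Proof of Theorem 3

*The program.* For $p\ge0$, let $h_p$ be the half-plane

$$2^{-p}y+(-2)^px\ge1.$$

Minimize $y$ over $\mathcal X=h_0\cap h_1$. Every finite family is feasible: take $x=0$ and $y$ large.

Let $z_j$ be the point where $h_j$ and $h_{j+1}$ are tight. Their $x$-coefficients have opposite signs, so $z_j$ is their unique optimum. At $z_j$, the left side of $h_{j+u}$ equals

$$\tfrac65\,2^{-u}-\tfrac15(-2)^u .$$

This is less than 1 for even $u\ge2$. It is greater than 1 for $u<0$ and for odd $u\ge3$.

For $j\ge2$, the set $B_j=\{h_j,h_{j+1}\}$ therefore satisfies (S1) with $V_j=\{h_{j+2},h_{j+4},\dots\}$. Put $H_j=\{h_0,\dots,h_{j+1}\}$.

*The distribution.* Define

$$L_1=100,\quad L_{i+1}=L_i^8,\quad m_i=\lfloor L_i/\ln^2L_i\rfloor,\quad j_1=2,\quad j_{i+1}=j_i+m_i+2.$$

Stage $i$ gives probability $L_i^{-1/2}$ to each of $h_{j_i}$ and $h_{j_i+1}$. It gives probability $L_i^{-3}\ln L_i$ to each of the next $m_i$ half-planes, which we call *rare*. The stage has mass at most $3L_i^{-1/2}$, so all stages together have mass below one. The remainder goes to $h_0$.

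Fix $i$, and write $L=L_i$ and $m=m_i$. From now on, "rare" refers to stage $i$. Use a tree with a root, $L^2$ relays, and $L$ devices per relay. The following events hold simultaneously with probability tending to one.

| Event | Failure probability |
|---|---|
| No constraint of a later stage occurs | $O(1/L)$ |
| Every cell contains $B_{j_i}$ | At most $2L^2e^{-\sqrt L}$ |
| Every rare constraint occurs at a device | At most $m/L$ |
| The root and relays own no rare constraint | $O(1/\ln L)$ |
| Each cell has at most one device with a rare constraint | $O(1/\ln^2L)$ |

*The dynamics.* Assume these events. For each cell, let $h$ denote its rare constraint, if it has one. For $j_i\le j<j_i+m$, we claim the following at time $t=4(j-j_i)+1$.

1. The root holds a subset of $H_j$. Each relay and its devices hold subsets of $H_j\cup\{h\}$.
2. A relay whose cell has no constraint in $V_j$ holds $B_j$. A relay with $h=h_{j+2}$ holds $B_{j+1}$.

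At time 1 this follows from (S1), since each relay sees its entire cell. Suppose the claim holds at $t$. The root's next pool contains $B_{j+1}$ and lies in $H_j\cup V_j$. So the root holds $B_{j+1}$ at time $t+1$.

Only a cell with $h\in V_{j+1}$ can disturb this state. Such an $h$ is not in $V_j$, so the relay and its devices all hold $B_j$ at time $t+1$. At time $t+2$ the relay holds $B_{j+1}$, while the devices still hold $B_j$. At time $t+3$ the relay therefore still holds $B_{j+1}$. Hence the root keeps $B_{j+1}$ through time $t+4$, which proves part 1 for $j+1$.

At time $t+4$ every relay's pool contains $B_{j+1}$. If its cell has no constraint in $V_{j+1}$, the relay holds $B_{j+1}$. If $h=h_{j+3}$, the owner of $h$ obtains $B_{j+2}$ at time $t+3$, and the relay obtains it at time $t+4$. This proves part 2.

For $j=j_i+m-1$, the root is not yet optimal, because $h_{j+2}$ occurs. Thus $T\ge4m-2$. Since $n=1+L^2+L^3$, this is $\Omega(n^{1/3}/\log^2n)$. ∎

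### D. Proof of Proposition 1

Let $M_t$ be the largest value held at time $t$. By monotonicity, every agent has value at least $M_t$ at time $t+D$.

Suppose $M_{t+D+1}=M_t$. Then all states at time $t+D$, and all pools formed from them, have the same value. By locality and strong connectivity, they all have the same violators. No $h_i$ violates the pool of its owner, so no owned constraint is a violator. Adding these constraints one at a time and using locality shows that $M_t$ is optimal.

Hence $M_t$ increases strictly every $D+1$ rounds until it is optimal. It takes at most $\sum_{i\le\delta}\binom ni$ values, and $D$ further rounds spread the optimum to all agents. If $\delta\le1$, then $M_0$ is already optimal. ∎
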